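\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bw}{\bar{w}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{\LARGE\bf The Price of Secure Safety Filtering for Generic Nonlinear Systems\\ under Sensor Spoofing Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
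We study how far a safety filter must deviate from an ideal full-state filter when $s$ of its $p$ sensors are spoofed and the nominal input is arbitrary. We consider smooth invertible discrete-time models with $m$ inputs, small noise of size $\bw$, and a compact safe set with a strictly feasible control barrier function. The state is assumed to stay safe during a start-up window. For an open and dense set of models, $2s+1$ sensors suffice for a filter that is always feasible. Its deviation is $O(\bw)$ if $p>2s+m$. It is $O(\sqrt{\bw})$ if $p>\max\{2s,s+m\}$, and the filter then probes the plant in at most $s$ windows of fixed length over an infinite horizon. For every $p>2s$ it is at most $\sqrt{\bw}\exp(O(\sqrt{\log(1/\bw)}))$. We also prove lower bounds for all filters, on open sets of models with a suitable safe set and enough states. The square root is necessary when $2s<p\le 2s+m$. The extra factor is necessary, up to the constant in its exponent, when in addition $m\ge(p-2s)(p-s+1)$.
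\end{abstract}

\section{Introduction}

A safety filter changes a nominal input as little as possible while keeping the state in a safe set \cite{ames}. When sensors can be spoofed, it has to protect every state that could have produced the data. If those states are far apart, there may be no input that protects them all.

For linear systems, the state can be recovered under $s$ attacks exactly when observability survives the removal of any $2s$ sensors \cite{fawzi,shoukry}. Safety under weaker redundancy is studied in \cite{tanlinear}. The nonlinear secure estimators of \cite{kim,chong} assume uniform observability or a bank of convergent observers. Tan, Ong, Tabuada, and Ames \cite{tan} constructed a secure safety filter for general sampled-data nonlinear systems. They prove feasibility under exact $2s$-sparse observability without disturbances. In their other cases, feasibility at every step is a hypothesis.

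The observability conditions in \cite{tan} are required for every input. Nonlinear plants often have singular inputs, and the unicycle in \cite{tan} loses sparse observability when it stops or moves parallel to an axis. In the same example, the nominal controller reads only spoofed sensors, so the attacker can influence which motions occur. A filter can respond by \emph{probing}, that is, by moving the input away from singular values. But probing is itself a deviation from the nominal input. This raises two questions. How many sensors does an always-feasible filter need, and how invasive must it be?

Several lines of work are close to these questions. Observability for all inputs is generic when outputs outnumber inputs \cite{gauthier}; the discrete-time case, with input-dependent outputs, is treated in \cite{ammar1,ammar2}. Universal inputs \cite{sussmann} and deliberate excitation are used for output feedback stabilization in \cite{shim,andrieu}, where the designer chooses the entire input. Excitation is used to expose attacks in \cite{mo,tian}. Andersson and D\'an \cite{andersson} use nonlinearity to separate two attack hypotheses under a safety constraint, and trigger probing by a threshold. Fractional noise exponents for a given singular measurement map are obtained in \cite{baranowski}. Barrier conditions for a given estimation error appear in \cite{cosner,nanayakkara}. To our knowledge, the least possible deviation of a secure filter has not been determined.

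We call this deviation the \emph{price} $\Pi(\bw)$. Table~\ref{tab} summarizes our results. Generically, $2s+1$ sensors suffice for feasibility at small noise. This is $m$ fewer than are needed to make $2s$-sparse observability, in its Lipschitz form, generic. Giving up those $m$ sensors lowers the exponent of $\bw$ that can be guaranteed from $1$ to exactly $1/2$. In the $s$-sparse observable setting of \cite{tan}, a first-order condition on the model replaces the online feasibility hypothesis, and each round of probing identifies a new attacked sensor.

\begin{table*}[t]
\centering
\caption{The price for small noise, with $\ell=\log(1/\bw)$. The upper bounds hold on an open dense set of smooth invertible models, under Assumptions~\ref{as:attack} and~\ref{as:cbf} (Theorem~\ref{th:generic}). The lower bounds hold on nonempty open sets, for a suitable safe set and enough states (Theorem~\ref{th:lower}).}
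\label{tab}
\begin{tabular}{lll}
\toprule
Number of sensors & Upper bound & Lower bound\\
\midrule
$p>2s+m$ & $O(\bw)$, without probing & \\
$\max\{2s,s+m\}<p\le 2s+m$ & $O(\sqrt{\bw})$, at most $s$ probing windows & $\Omega(\sqrt{\bw})$\\
$2s<p\le s+m$ & $\sqrt{\bw}\,e^{O(\sqrt{\ell})}$ & $\Omega(\sqrt{\bw})$, and $\sqrt{\bw}\,e^{\Omega(\sqrt{\ell})}$ if $m\ge(p-2s)(p-s+1)$\\
$p\le 2s$ & & $\Omega(1)$\\
\bottomrule
\end{tabular}
\end{table*}

The square root balances a probe of size $\eps$ against an estimation error of size $\bw/\eps$, as in the exploration trade-off of adaptive control \cite{simchowitz}. The difficulty here is that the nominal input can cancel any dither planned in advance. Our probes therefore react to the nominal input, through a potential argument in the style of Erd\H{o}s and Selfridge \cite{erdos}. The factor $e^{\Theta(\sqrt{\ell})}$ is forced by an attacker who reacts in turn, and postpones the choice of the fake trajectory until it has seen the probes.

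\textbf{Notation:} We write $[p]=\{1,\dots,p\}$, and $\mathbb{C}_p^k$ for the family of $k$-element subsets of $[p]$. The entries of $y$ and $c$ indexed by $\Gamma$ are $y^\Gamma$ and $c_\Gamma$. The symbol $|\cdot|$ denotes the maximum norm and the norms it induces. Constants $C,C_1,\dots$ and $b$, and those implicit in $O(\cdot)$, are positive and do not depend on time, on $\bw$, or on the probing amplitude $\eps$.

\section{Problem Formulation}

\subsection{System and attack model}

Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=F(x_k,u_k)+w_k,\qquad y_k=c(x_k)+v_k+e_k,
\end{equation}
with $x_k\in\R^n$, $u_k\in\cU=[-1,1]^m$, $y_k\in\R^p$, and $|w_k|,|v_k|\le\bw$. This is the sampled-data model of \cite[Sec.~IV]{tan}, with bounded inputs and with measurement noise added.

Let $\cS$ be the set of pairs $(F,c)$ of $C^\infty$ maps on $\R^n\times\R^m$ and $\R^n$ such that $F(\cdot,u)$ is a diffeomorphism of $\R^n$ for each $u\in\cU$. Sampled flows of complete smooth vector fields have this property. We give $\cS$ the topology of uniform convergence of each derivative on compact sets. All systems below belong to $\cS$.

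\begin{assumption}[Attack model]\label{as:attack}
The signals $e_k$ are arbitrary on a fixed unknown set of at most $s$ sensors, and vanish on the remaining, \emph{honest}, sensors. The attacker knows the state and the filter. It also chooses $w_k$, $v_k$, and the nominal inputs $\bar u_k\in\cU$.
\end{assumption}

\subsection{Safety and the price of a filter}

The safe set $\cC=\{x:h(x)\ge0\}$ is nonempty and compact, and $h$ is Lipschitz. As in \cite{tan,zocbf}, safety is enforced through the zero-order control barrier function (CBF) condition
\begin{equation}\label{eq:safe}
h(x_{k+1})-h(x_k)\ge-\gamma(h(x_k))+\beta .
\end{equation}
Here $\gamma$ is a Lipschitz extended class $\mathcal K$ function with $|\gamma(t)|\le|t|$, and $\beta\ge0$ is a margin for the motion between samples. If $x_k\in\cC$, then \eqref{eq:safe} gives $h(x_{k+1})\ge\beta$, so $x_{k+1}\in\cC$. Define
\begin{align*}
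g(x,u)&=h(F(x,u))-h(x)+\gamma(h(x))-\beta,\\
\cU_\rho(x)&=\{u\in\cU:\ g(x,u)\ge\rho\}.
\end{align*}

\begin{assumption}[Strictly feasible CBF]\label{as:cbf}
There is $\rho_0>0$ such that $\cU_{\rho_0}(x)\neq\emptyset$ for all $x\in\cC$.
\end{assumption}

This assumption concerns one known state at a time and does not involve the sensors. An ideal filter that knows $x_k$ and uses the margin $\rho$ changes the nominal input by $\dist(\bar u_k,\cU_\rho(x_k))$. We use it as a benchmark.

\begin{definition}[Price]\label{def:price}
A \emph{filter} is any rule, possibly depending on $\bw$, that computes $u_k\in\cU$ from $y_0,\dots,y_k$ and $\bar u_0,\dots,\bar u_k$. It has \emph{price} $\rho$ if there is a start-up time $k_0$ such that:
\begin{enumerate}
\item on every run, $|u_k-\bar u_k|\le\rho$ for $k<k_0$;
\item on every run with $x_0,\dots,x_{k_0}\in\cC$, and for all $k\ge k_0$, condition \eqref{eq:safe} holds and
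\begin{equation}\label{eq:inv}
|u_k-\bar u_k|\le\dist(\bar u_k,\cU_\rho(x_k))+\rho .
\end{equation}
\end{enumerate}
The infimum of such $\rho$ over all filters is $\Pi(\bw)$.
\end{definition}

The distance to the empty set is infinite. A filter with price $\rho$ also has every larger price. As in \cite{tan}, the start-up time allows data to be collected when the initial state is unknown.

\section{Probe Observability}

In this section and the next, $p>2s$. Fix a compact convex set $\cK$ whose interior contains $\cC$. Choose $L\ge2$ to be a Lipschitz constant of $h$, of $c$ on $\cK$, and of $g$ in each argument on $\cK\times\cU$, such that also
\begin{equation}\label{eq:bilip}
L^{-1}|z-z'|\le|F(z,u)-F(z',u)|\le L|z-z'|
\end{equation}
for $z,z'\in\cK$ and $u\in\cU$.

The \emph{model trajectory} from $z$ is defined by $z_0=z$ and $z_{j+1}=F(z_j,u_j)$. Suppose that the true states lie in $\cC$, and that a model trajectory is started at time $k$ with $|z-x_k|\le d$ and driven by the true inputs. Induction gives
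\begin{equation}\label{eq:prop}
\begin{aligned}
|z_j-x_{k+j}|+\bw&\le L^j(d+\bw),\\
|c_i(z_j)-y^i_{k+j}|&\le L^{j+1}(d+\bw)\quad(i\text{ honest}),
\end{aligned}
\end{equation}
as long as these bounds are below $\dist(\cC,\partial\cK)$. Whenever we use \eqref{eq:prop}, the bounds tend to zero with $\bw$.

For two model trajectories with the same inputs and a sensor set $\Gamma$, put
\[
G_j(u)=c_\Gamma(F(z_j,u))-c_\Gamma(F(z'_j,u)).
\]
Let $[G_j](u)$ be the largest absolute value among the entries of $G_j(u)$ and of its Jacobian in $u$.

\begin{definition}[Sparse probe observability]\label{def:obs}
The system is \emph{$r$-sparse observable} if there are $l\ge1$ and $a>0$ such that
\[
\max_{0\le j<l}|G_j(u_j)|\ge a|z-z'|
\]
for all $\Gamma\in\mathbb{C}_p^{p-r}$, all $z,z'\in\cK$, and all inputs in $\cU$. It is \emph{$r$-sparse probe observable} if this holds with $[G_j](u_j)$ in place of $|G_j(u_j)|$.
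\end{definition}

The first notion is a Lipschitz form of the one in \cite{tan}. The second allows singular inputs, provided that at some step a change of the input would separate the outputs to first order. Both persist when $l$ increases or when $a$ or $r$ decreases.

We first convert state estimates into safe inputs by the usual constraint tightening \cite{cosner,tan}. For $0\le\eps\le1$, define the \emph{probing cube} $Q_\eps(\tilde u)=(1-\eps)\tilde u+\eps\,\cU$. For $\tilde u\in\cU$, it lies in $\cU$, contains $\tilde u$, and has side $2\eps$. Given an estimate $\hat x_k$ with error bound $\delta$, our filters take the form
\begin{equation}\label{eq:filter}
\begin{aligned}
\tilde u_k&\in\argmin_{u\in\cU}\{|u-\bar u_k|:\ g(\hat x_k,u)\ge2L(\delta+\eps)\},\\
u_k&\in Q_\eps(\tilde u_k).
\end{aligned}
\end{equation}
At steps without probing, we set $\eps=0$ in \eqref{eq:filter}.

\begin{lemma}\label{lem:filter}
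Let $x_k\in\cC$, $\hat x_k\in\cK$, $|\hat x_k-x_k|\le\delta$, and $\delta\ge\bw$. If $\rho:=3L(\delta+\eps)\le\rho_0$, then \eqref{eq:filter} is feasible, and every resulting $u_k$ satisfies \eqref{eq:safe} and \eqref{eq:inv}.
\end{lemma}
\begin{proof}
The feasible set contains the nonempty set $\cU_\rho(x_k)$. Together with $|u_k-\tilde u_k|\le2\eps$, this gives \eqref{eq:inv}. Moreover,
$g(x_k,u_k)\ge2L(\delta+\eps)-L\delta-2L\eps\ge L\bw$, which gives \eqref{eq:safe}.
\end{proof}

It remains to choose $u_k$ in the probing cube without knowing the future values of $\tilde u$.

\begin{definition}[Risk]
Let $\eps>0$, and let $\cB\subseteq\cU^N$ be relatively open. Let $R_N$ be its indicator function, and define backwards
\[
R_j(u_0,\dots,u_{j-1})=\sup_{\tilde u\in\cU}\ \frac{1}{(2\eps)^m}\int_{Q_\eps(\tilde u)}R_{j+1}\,du_j .
\]
The \emph{risk} of $\cB$ is the number $R_0$.
\end{definition}

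By Fatou's lemma each $R_j$ is lower semicontinuous, so the integrals exist.

\begin{lemma}\label{lem:avoid}
Suppose that the risks of finitely many open subsets of $\cU^N$ sum to less than one. Then $u_j\in Q_\eps(\tilde u_j)$ can be chosen as a function of $\tilde u_0,\dots,\tilde u_j$ so that $(u_0,\dots,u_{N-1})$ lies in none of the sets, whatever the sequence $\tilde u$.
\end{lemma}
\begin{proof}
Consider the sum of the functions $R_j$ over the given sets. If it is below one, then the corresponding sum of the $R_{j+1}$ has average below one on $Q_\eps(\tilde u_j)$. Choose $u_j$ where that sum is below one. At $j=N$, all the indicators vanish.
\end{proof}

\begin{lemma}\label{lem:risk}
Let the system be $2s$-sparse probe observable with constants $l,a$. There is $\eps_0>0$ such that, for $0<\eps\le\eps_0$, $0<t\le1$, $\Gamma\in\mathbb{C}_p^{p-2s}$, and distinct $z,z'\in\cK$, the set
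\[
\{u\in\cU^l:\ |G_j(u_j)|<t\eps|z-z'|\text{ for all }j<l\}
\]
has risk at most $2t/a$.
\end{lemma}
\begin{proof}
Put $d=|z-z'|$. Call a history $(u_0,\dots,u_{j-1})$ \emph{quiet} if $[G_i](u_i)<ad$ for all $i<j$. The empty history is quiet, and no history of length $l$ is. We show by backward induction that $R_j\le2t/a$ at quiet histories.

Fix a quiet history of length $j<l$ and a cube $Q=Q_\eps(\tilde u)$. If every extension by $u_j\in Q$ is quiet, the induction hypothesis bounds the average of $R_{j+1}$.

Otherwise, some entry of $G_j$ or of its Jacobian has absolute value at least $ad$ at a point of $Q$. By smoothness and compactness, the first two derivatives of $G_j$ are $O(d)$. For small $\eps_0\le a/2$, that entry therefore has absolute value at least $ad/2$ on all of $Q$.

If it is an entry of $G_j$, then $\{|G_j|<t\eps d\}$ does not meet $Q$. If it is a partial derivative, then this set meets each segment of $Q$ in the corresponding direction in length at most $4t\eps/a$. In both cases the set occupies at most a fraction $2t/a$ of $Q$. The function $R_{j+1}$ vanishes outside it and is at most one on it.
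\end{proof}

We can now state the filter guarantees.

\begin{theorem}\label{th:filter}
Let $p>2s$, let Assumptions~\ref{as:attack} and~\ref{as:cbf} hold, and let $\bw>0$ be sufficiently small. In each case below, the bound is achieved by a filter of the form \eqref{eq:filter} that is feasible at every $k\ge k_0$ on the runs of Definition~\ref{def:price}(2).
\begin{enumerate}
\item[(a)] If the system is $2s$-sparse observable, then $\Pi(\bw)\le C\bw$, without probing.
\item[(b)] If it is $s$-sparse observable and $2s$-sparse probe observable, then $\Pi(\bw)\le C\sqrt{\bw}$. More precisely, there is $\eps_1>0$ such that, for each $\eps\in[\sqrt{\bw},\eps_1]$, a filter satisfies \eqref{eq:inv} with $\rho=C\eps$ in its probing windows and with $\rho=C\bw/\eps$ elsewhere. The windows have fixed length, and their total number is at most the number of attacked sensors.
\item[(c)] If it is $2s$-sparse probe observable, then
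\[
\Pi(\bw)\le\sqrt{\bw}\,\exp\big(C\sqrt{\log(1/\bw)}\big).
\]
\end{enumerate}
The start-up time is $O(1)$ in (a) and (b), and $O(\sqrt{\log(1/\bw)})$ in (c).
\end{theorem}

\begin{proof}
Divide time into windows of length $N$. Window $i$ consists of the inputs at times $iN,\dots,(i+1)N-1$ and the readings at times $iN+1,\dots,(i+1)N$. Adapting \cite{tan}, call $(H,z)\in\mathbb{C}_p^{p-s}\times\cC$ \emph{$\tau$-consistent} with a window if the model trajectory from $z$ stays within $\tau$ of $\cC$ and reproduces the readings of $H$ to within $\tau$. Any two sets $H$ share at least $p-2s$ sensors. Fix a set $H^*$ of $p-s$ honest sensors, unknown to the filter.

The error bounds below use only that the states up to the present lie in $\cC$. Lemma~\ref{lem:filter} then places the next state in $\cC$, so the bounds hold at all times by induction. During start-up we take $\tilde u_k=\bar u_k$. If a search below finds no admissible pair, which cannot happen on the runs under consideration, the filter applies $\bar u_k$.

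\emph{(a)} Take $N=k_0=l$ and $\tau=L^{l+1}\bw$. By \eqref{eq:prop}, $(H^*,x_{il})$ is $\tau$-consistent with window $i$. By $2s$-sparse observability, every consistent pair $(H,z)$ has $|z-x_{il}|\le2\tau/a$. Propagating any such $z$ gives estimates with $\delta=O(\bw)$ throughout window $i+1$. Apply Lemma~\ref{lem:filter} with $\eps=0$.

\emph{(b)} Choose $l,a$ valid for both hypotheses, and take $N=l$, $k_0=2l$, and $\tau=L^{l+1}\bw$. The filter keeps a set of discarded sensors, initially empty. We will see that no honest sensor enters this set.

At the end of window $i$, the filter forms a list. For each $H$ without discarded sensors, the list has one point $z^H$ such that $(H,z^H)$ is $\tau$-consistent with window $i$, if such a point exists. The point $z^{H^*}$ exists, and $s$-sparse observability gives
\[
|z^{H^*}-x_{il}|\le d_0:=2\tau/a .
\]
If the list has diameter at most $C_3\bw/\eps$, with $C_3$ fixed below, the filter does not probe in window $i+1$. It takes any member of the list as its estimate of $x_{il}$.

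Otherwise it probes in window $i+1$. It propagates the list to time $(i+1)l$, and considers the sets of Lemma~\ref{lem:risk} for all pairs of distinct propagated points and all $\Gamma$. There are at most $8^p$ such sets. With $t=\min\{1,a8^{-p}/4\}$, it avoids them all by Lemma~\ref{lem:avoid}.

Say that $z^H$ \emph{survives} if its model trajectory reproduces the readings of $H$ in window $i+1$ to within $\tau'=L^{2l+1}(d_0+\bw)$. By \eqref{eq:prop}, $z^{H^*}$ survives. The outputs of any survivor $z^H$ and of $z^{H^*}$ differ by at most $2\tau'$ on $H\cap H^*$. Since the sets of Lemma~\ref{lem:risk} were avoided, $|z^H_l-z^{H^*}_l|\le2\tau'/(t\eps)$. Then \eqref{eq:bilip} gives
\[
|z^H-x_{il}|\le 2L^l\tau'/(t\eps)+d_0\le C_1\bw/\eps ,
\]
where $C_1$ does not depend on $C_3$. The filter takes any survivor $\hat z$ as its estimate of $x_{il}$.

Before forming the next list, it discards every sensor that has a reading in window $i$ farther than $C_2\bw/\eps$ from the output predicted by $\hat z$. Here $C_2=L^{l+1}(C_1+1)$, so by \eqref{eq:prop} no honest sensor is discarded.

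Now fix $C_3>2(C_2+L^{l+1})/a$. Because probing was triggered, some $z^H$ in the list is farther than $C_3\bw/(2\eps)$ from $\hat z$. By $s$-sparse observability, the predictions of these two points differ by more than $C_2\bw/\eps+\tau$ for some sensor in $H$ at some time in window $i$. The reading of that sensor is within $\tau$ of the prediction from $z^H$, so the sensor is discarded. It had not been discarded earlier, since it belongs to $H$. Thus each probing window identifies a new attacked sensor.

In either case, an estimate of $x_{il}$ with error $O(\bw/\eps)$ is available at time $(i+2)l$. Propagating it gives $\delta=O(\bw/\eps)$ throughout window $i+2$. Since $\bw/\eps\le\eps\le\eps_1$, Lemma~\ref{lem:filter} applies for small $\eps_1$ and gives both values of $\rho$. The choice $\eps=\sqrt{\bw}$ bounds $\Pi$.

\emph{(c)} Take $J=\lceil\sqrt{\log(1/\bw)}\,\rceil$, $N=k_0=Jl$, $\eps=\sqrt{\bw}$, and $t=\frac a2\,\bw^{(2n+1)/J}$. Choose a set of $O(\bw^{-n})$ points in $\cC$, called the net, that comes within $\bw$ of every point of $\cC$.

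For distinct net points $z,z'$ and $\Gamma\in\mathbb{C}_p^{p-2s}$, let $\cB\subseteq\cU^N$ consist of the inputs for which both model trajectories stay in the interior of $\cK$ and
\[
|G_j(u_j)|<t\eps L^{-N}|z-z'|\quad\text{for all }j<N .
\]
This set is open. We claim that $R_{il}\le(2t/a)^{J-i}$. If a history of length $il$ already violates a defining condition, then $R_{il}=0$. Otherwise $z_{il},z'_{il}\in\cK$, and their distance is at least $L^{-N}|z-z'|$. By backward induction, $R_{(i+1)l}$ is then at most $(2t/a)^{J-i-1}$ times the indicator of the set in Lemma~\ref{lem:risk} for this pair. That lemma proves the claim.

Each $\cB$ thus has risk at most $\bw^{2n+1}$, and the risks sum to $O(\bw)<1$. The filter uses Lemma~\ref{lem:avoid} to avoid all these sets in every window.

Put $\tau=2L^{N+1}\bw$. A net point nearest to $x_{iN}$, paired with $H^*$, is $\tau$-consistent with window $i$. Any two net points in consistent pairs are within $2\tau L^N/(t\eps)$ of each other, because the sets $\cB$ were avoided. Propagating any one of them gives, throughout window $i+1$,
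\[
\delta=L^{2N}\Big(2\bw+\frac{2\tau L^N}{t\eps}\Big)=e^{O(J)}\sqrt{\bw}.
\]
Here we used $N=O(J)$ and $\log(1/t)=O(J)$. Lemma~\ref{lem:filter} completes the proof.
\end{proof}

\begin{remark}
For fixed $\eps$, the filter in (b) satisfies \eqref{eq:inv} with $\rho=O(\bw)$ at all but $sl$ steps. Also, if $x_0\in\cC$ is known to within $\bw$, each filter can propagate this estimate and apply \eqref{eq:filter} from time zero. No assumption on the start-up phase is then needed.
\end{remark}

\section{Generic Systems}

We next show that the hypotheses of Theorem~\ref{th:filter} generically reduce to sensor counts. The proof is a transversality argument in the tradition of \cite{takens,gauthier}. The statement about $m+1$ sensors is the analogue of \cite{ammar1,ammar2} for outputs that do not depend on the input. The new statement is that a single sensor suffices for probe observability, for any $m$. Each distinct input value gives the attacker $m$ free parameters, but the vanishing of an input derivative imposes $m$ equations in return.

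\begin{proposition}\label{prop:generic}
The $(p-1)$-sparse probe observable systems form an open dense subset of $\cS$. If $p>m$, so do the $(p-m-1)$-sparse observable systems.
\end{proposition}

\begin{proof}
Each entry in Definition~\ref{def:obs} has the form $f(z,u)-f(z',u)$, where $f$ is built from $F$, $c$, and their first derivatives. A perturbation that is small in $C^2$ on a large compact set changes $f$ by a function with small Lipschitz constant on $\cK$. This proves openness.

For density, it suffices to treat one set $\Gamma$ at a time. Write $c$ for $c_\Gamma$. We speak of \emph{type~0} for observability with $m+1$ sensors, and of \emph{type~1} for probe observability with one sensor. Put $l=2n^2+4n$.

\emph{Step 1: reduction to equations.}
A \emph{blind pair} consists of model trajectories $z_j\ne z'_j$ with common inputs such that
\begin{equation}\label{eq:p0}
c(z_j)=c(z'_j),\qquad 0\le j\le l .
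\end{equation}
In type~1 we also require, for $j<l$,
\begin{equation}\label{eq:p1}
Dc(z_{j+1})F_u(z_j,u_j)=Dc(z'_{j+1})F_u(z'_j,u_j).
\end{equation}
A \emph{blind tangent} is a model trajectory with nonzero vectors $\theta_j$ satisfying $\theta_{j+1}=F_x(z_j,u_j)\theta_j$ and
\begin{equation}\label{eq:t0}
Dc(z_j)\theta_j=0,\qquad 0\le j\le l .
\end{equation}
In type~1 we also require, for $j<l$,
\begin{equation}\label{eq:t1}
\theta_{j+1}^\top D^2c(z_{j+1})F_u+Dc(z_{j+1})\,\partial_u(F_x\theta_j)=0,
\end{equation}
with the derivatives of $F$ taken at $(z_j,u_j)$.

Suppose that the inequality in Definition~\ref{def:obs} fails with horizon $l+1$ for every $a>0$. Take a sequence of violations with $a\to0$ along which $z$, $z'$, the inputs, and $(z-z')/|z-z'|$ converge. After the first step is dropped, the limit is a blind pair if the two limit states differ, and a blind tangent if they coincide. It therefore suffices to exclude blind pairs and tangents that start in $F(\cK\times\cU)$.

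\emph{Step 2: the counting principle.}
Add to $F$ and $c$ polynomial maps multiplied by compactly supported cutoffs. Take the cutoffs equal to one on a neighborhood of all the relevant states and inputs, and let the coefficients range over a small open ball. The perturbed systems lie in $\cS$. For large degree, Hermite interpolation lets us vary independently the derivatives up to order two at any $2l+2$ distinct points.

Consider smooth equations in finitely many unknowns and in the coefficients. Suppose that their joint derivative is surjective at every solution. Call the number of equations minus the number of unknowns the \emph{surplus}. If the surplus is positive, then the solutions form a manifold of dimension smaller than that of the coefficient space. For almost every coefficient vector there is then no solution.

As a first application, in type~1 the function $c$ almost always has nondegenerate critical points and distinct critical values in the relevant region. Indeed, $Dc(z)=0$ and $D^2c(z)\theta=0$ are $2n$ equations in $z$ and the direction of $\theta$. Likewise, $Dc(z)=Dc(z')=0$ and $c(z)=c(z')$ are $2n+1$ equations in distinct $z,z'$.

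As a second application, in type~0 with $m\ge2n$, a single instance of \eqref{eq:p0} or \eqref{eq:t0} has positive surplus. So in type~0 we may assume $m\le2n-1$.

States and inputs may repeat along a trajectory. Fix one of the finitely many patterns of repetition. Let $V$ be the number of distinct states, $I$ the number of distinct inputs, and $E\ge I$ the number of distinct state--input pairs. These pairs are the edges of a directed multigraph on the states. The distinct states and inputs are $nV+mI$ unknowns. We use the following groups of equations.
\begin{enumerate}
\item The $nE$ transition equations. They can be varied freely through the values of $F$.
\item In two cases below, equations on lines or subspaces. They can be varied freely through $F_x$.
\item A number $\mu$ of instances of \eqref{eq:p0} or \eqref{eq:t0}, selected so that they can be varied freely through the values of $c$ or $Dc$.
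\item In type~1, one instance of \eqref{eq:p1} or \eqref{eq:t1} for each distinct input. These $mI$ equations can be varied freely through $F_u$ and $F_{xu}$.
\end{enumerate}

To justify the last item, note that different inputs give different edges. In \eqref{eq:p1} the two edges differ, and the two gradients cannot both vanish because critical values are distinct. In \eqref{eq:t1}, either $Dc(z_{j+1})\ne0$ or $D^2c(z_{j+1})\theta_{j+1}\neq0$, by nondegeneracy. We restrict the unknowns and coefficients to the open set where these nonvanishing conditions hold.

The derivatives used to vary one group do not occur in the earlier groups. Hence the joint derivative is surjective. Groups 3 and 4 together contain $(m+1)\mu$ equations in type~0, and $\mu+mI$ in type~1. It remains to find a positive surplus in every case.

\emph{Step 3: blind pairs.}
Form a second graph on the states, with edges $\{z_j,z_j'\}$. Select the instances of \eqref{eq:p0} along a spanning forest. This graph has no loops and no isolated vertices, so $V\le2\mu$. Also $E\ge2I$, since $z_j\ne z'_j$. We claim that
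\begin{equation}\label{eq:count}
\mu>n(V-E).
\end{equation}
This is clear if $V\le E$. Otherwise the transition graph, which has at most two components, has a component that is a tree. A trajectory in that component cannot repeat a state. Hence $V\ge l+1$ and $\mu>2n\ge n(V-E)$.

In type~1 the surplus is $\mu-n(V-E)$, which is positive by \eqref{eq:count}. In type~0 it is $\mu-n(V-E)+m(\mu-I)$, which is positive if $I\le\mu$. If $I>\mu$, then $n(E-V)\ge2n(I-\mu)\ge m(I-\mu)$, and the surplus is at least $\mu$.

\emph{Step 4: blind tangents.}
The transition graph is connected, so $E\ge V-1$. The direction of $\theta_0$ adds $n-1$ unknowns. In group 3 we may select any visits whose vectors $\theta_j$ at each state are linearly independent. In particular, $\mu=V$ is always possible. In type~1 the surplus is
\begin{equation}\label{eq:surplus}
\mu+n(E-V)-(n-1).
\end{equation}
In type~0 it is at least \eqref{eq:surplus} whenever $\mu\ge E$. There are three cases.

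Suppose that $E>V$. Truncate the trajectory at the first time when $E=V+1$. Then \eqref{eq:surplus} is positive. This settles type~1, and also type~0 if $\mu=V+1$ is possible. If that is not possible, all the vectors at each state are parallel. In place of $\theta_0$, take one unknown line at each state. For each edge, impose the $n-1$ equations stating that $F_x$ maps one line to the next. With $\mu=V$, the surplus in type~0 is
\[
(2n-1)+(m+1)V-mI\ge2n-1-m+V>0 .
\]

Suppose that $E\le V$ and $V\ge2n$. With $\mu=V$, the number \eqref{eq:surplus} is at least $V-2n+1>0$.

Finally, suppose that $E\le V<2n$. Some state repeats, so $E=V$ and the graph has exactly one cycle, which is directed. Every other edge is a bridge. The trajectory crosses each bridge at most once and cannot return to the cycle after leaving it. By the choice of $l$, it makes at least $n$ consecutive turns around the cycle.

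Let $S$ be the product of the matrices $F_x$ over one turn, and let $\theta$ be the vector at the start of these turns. By the Cayley--Hamilton theorem, $W=\operatorname{span}\{\theta,\dots,S^{n-1}\theta\}$ satisfies $SW=W$. By linearity, \eqref{eq:t0}, and \eqref{eq:t1} in type~1, hold over one turn for every initial vector in $W$.

Keep only the cycle, and take $W$ as an unknown in the Grassmannian. On each of countably many charts, choose the initial vector as a smooth nonzero function of $W$. The condition $SW=W$ adds as many equations as $W$ adds unknowns. It can be varied freely through $F_x$ on one edge, since the other factors are invertible. With one instance of \eqref{eq:t0} at each state, the surplus is at least the length of the cycle.

We have excluded countably many null sets of coefficients. Arbitrarily small coefficients remain, which proves density.
\end{proof}

\begin{theorem}\label{th:generic}
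Fix $n,m\ge1$, $p>2s$, and a compact safe set. There is an open dense subset of $\cS$ on which, under Assumptions~\ref{as:attack} and~\ref{as:cbf} and for all sufficiently small $\bw$,
\[
\Pi(\bw)\le
\begin{cases}
C\bw & \text{if } p>2s+m,\\
C\sqrt{\bw} & \text{if } p>s+m,\\
\sqrt{\bw}\,e^{C\sqrt{\log(1/\bw)}} & \text{in every case.}
\end{cases}
\]
The constants depend on the system, and the filters are those of Theorem~\ref{th:filter}(a), (b), and (c), respectively.
\end{theorem}
\begin{proof}
Intersect the sets of Proposition~\ref{prop:generic}. Their members are $2s$-sparse probe observable because $2s\le p-1$. They are $r$-sparse observable whenever $p>r+m$. Apply Theorem~\ref{th:filter}.
\end{proof}

\section{Lower Bounds}

The bounds in this section apply to all filters, with any memory and any start-up time. They use \eqref{eq:inv} only when $\bar u_k\in\cU_\rho(x_k)$. As in \cite{fawzi}, we construct two runs with the same data. Both runs start from the same state, so knowledge of $x_0$ does not help.

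\begin{definition}[Testable equilibrium]
A pair $(x^*,u^*)$ in the interior of $\cC\times\cU$, with $F(x^*,u^*)=x^*$ and $g(x^*,u^*)>0$, is \emph{testable along} a unit vector $\theta$ if:
\begin{enumerate}
\item the linearization $(A,B)$ is stabilizable, and $A\theta=\lambda\theta$ for some $\lambda>1$;
\item for some $u^\circ$ in the interior of $\cU$, the function $g$ is $C^1$ near $(x^*,u^\circ)$, and $g=0$, $g_u\ne0$, and $g_x\theta<0$ at that point.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:test}
At such an equilibrium there are $\kappa,\delta_0>0$ such that no filter of price $\rho\in(0,\delta_0]$ admits two runs $x,z$ and a time $k\ge k_0$ with the following properties. Up to time $k$, the runs stay in $\cC$ and have the same readings and nominal inputs. Moreover, $|x_k-x^*|\le\delta_0$ and
\[
z_k-x_k=d\,\theta',\qquad\kappa\rho\le d\le\delta_0,\qquad|\theta'-\theta|\le\delta_0 .
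\]
\end{lemma}
\begin{proof}
Put $\alpha=|g_x(x^*,u^\circ)\theta|/2$ and $\kappa=(2+L)/\alpha$. For small $\delta_0$, there is $\bar u_k$ near $u^\circ$ with $g(x_k,\bar u_k)=\rho$. Submit it in both runs. The filter returns the same $u_k$ in both, and \eqref{eq:inv} in run $x$ gives $|u_k-\bar u_k|\le\rho$. Hence $g(z_k,u_k)\le(1+L)\rho-\alpha d<0$. With $w_k=0$, run $z$ violates \eqref{eq:safe}.
\end{proof}

When $q:=p-2s$ is positive, put $\Gamma=[q]$ and $H=[p-s]$. Each of the sets $H\setminus\Gamma$ and $[p]\setminus H$ has $s$ elements.

\begin{proposition}\label{prop:lower}
Let $(x^*,u^*)$ be testable along $\theta$, and let $\bw>0$ be sufficiently small.
\begin{enumerate}
\item[(a)] If $q\ge1$ and $Dc_\Gamma(x^*)\theta=0$, then $\Pi(\bw)\ge b\sqrt{\bw}$.
\item[(b)] Suppose in addition that the $q$ columns of a matrix $\Theta$ are eigenvectors of $A$ with real eigenvalues greater than one, that $Dc_H(x^*)\Theta=0$, and that
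\begin{equation}\label{eq:subm}
u\mapsto\big((c_\Gamma\!\circ\! F)_x(x^*,u)\,\theta,\ (c_H\!\circ\! F)_x(x^*,u)\,\Theta\big)
\end{equation}
has surjective derivative at $u^*$. Then $\Pi(\bw)\ge\sqrt{\bw}\,e^{b\sqrt{\log(1/\bw)}}$.
\item[(c)] If $p\le2s$, and $\lambda$ is simple and strictly dominant in modulus, then $\Pi(\bw)\ge b$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that a filter has a small price $\rho$. Choose $K$ such that $A+BK$ is Schur stable. The \emph{reference run} $x$ starts at $x^*$, has no noise, and uses $\bar u_k=u^*+K(x_k-x^*)$. Near the equilibrium, $\bar u_k\in\cU_\rho(x_k)$, so $|u_k-\bar u_k|\le\rho$. Local input-to-state stability and induction give
\begin{equation}\label{eq:ref}
|x_k-x^*|+|u_k-u^*|=O(\rho),
\end{equation}
whatever the attacked sensors report.

\emph{(a)} Put $d=\kappa\rho$, $z_0=x_0$, and $z_k=x_k+d\lambda^{k-k_1}\theta$ for $1\le k\le k_1$. Take $k_1>k_0$ so large that $|z_1-x_1|\le\bw$. By \eqref{eq:ref} and Taylor's formula, for $k\ge1$ both
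\begin{equation}\label{eq:res}
z_{k+1}-F(z_k,u_k)\quad\text{and}\quad c_\Gamma(z_k)-c_\Gamma(x_k)
\end{equation}
are $O(d(\rho+d))$. They are thus at most $\bw$ if $\rho=b\sqrt{\bw}$ with $b$ small.

Let the sensors in $H\setminus\Gamma$ report the outputs of $z_k$, and let the others report those of $x_k$. These data come from run $x$ with an attack on $H\setminus\Gamma$. They also come from run $z$ with an attack on $[p]\setminus H$, where noise accounts for \eqref{eq:res}. This contradicts Lemma~\ref{lem:test} at time $k_1$.

\emph{(b)} We keep a $q$-parameter family of fake runs and narrow it after each probe, much like the bisection adversary of online learning \cite{littlestone}. This lets the hidden offset grow for $J$ further steps. For a small constant $b_1$, set
\[
J=\big\lfloor b_1\sqrt{\log(1/\bw)}\big\rfloor,\quad
\rho=\sqrt{\bw}\,\lambda^{J/4},\quad d=\kappa\rho\lambda^{-J}.
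\]
For small $\bw$, we have $d\le\rho$ and $d\rho=o(\bw)$.

\emph{Preparation.} For $\omega\in\R^q$ with $|\omega|\le1$, put $z_0(\omega)=x_0$ and
\[
z_k(\omega)=x_k+dA^{k-k_1}(\theta+\Theta\omega),\qquad 1\le k\le k_1,
\]
with $k_1>k_0$ so large that $|z_1(\omega)-x_1|\le\bw$. Generate the readings as in (a), using $z_k(0)$. The quantities \eqref{eq:res} and $c_H(z_k(\omega))-c_H(z_k(0))$ are $O(d\rho)$. Thus every $z(\omega)$ explains the data up to time $k_1$, with an attack on $[p]\setminus H$.

Now relabel $k_1$ as time zero. For the next $J$ steps, $x$ and all the $z(\omega)$ evolve without disturbances, under nominal inputs chosen below. Define
\[
\psi_i(\omega)=\frac{c_H(z_i(\omega))-c_H(x_i)}{d},\qquad
\Phi_i=(\psi_i^\Gamma,\ D_\omega\psi_i).
\]
These are smooth functions of $\omega$ and of $(x_0,d,u_0,\dots,u_{i-1})$, including at $d=0$. Call $(x^*,0,u^*,\dots,u^*)$ the \emph{base point}. There is $M=e^{CJ}$, with $C$ independent of $b_1$, such that the following hold for $1\le i\le J$ and $|\omega|\le1$.
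\begin{enumerate}
\item[(i)] Within distance $1/M$ of the base point, the derivatives up to order three of $x_i$, $(z_i-x_i)/d$, and $\psi_i$ are bounded by $M$. This is the chain rule for at most $J$ compositions.
\item[(ii)] In that region, $|D^2_\omega\psi_i|\le Md$, because $\psi_i$ is affine in $\omega$ when $d=0$.
\item[(iii)] At the base point, $\Phi_i=0$, and $\partial\Phi_i/\partial u_{i-1}$ has a right inverse of norm at most $M$.
\end{enumerate}
To see (iii), vary only the last input $u$ from the base point. Then $\psi_i=(c_H\circ F)_x(x^*,u)A^{i-1}(\theta+\Theta\omega)$. So $\Phi_i$ is the image of \eqref{eq:subm} under a block triangular linear map with uniformly bounded inverse.

Put $\sigma_i=\rho M^{3i}$. Since $M^{3J}\le\bw^{-3Cb_1^2}$, we can fix $b_1$ so that $\sigma_J\le\bw^{1/4}$ for small $\bw$. Then $M\to\infty$ as $\bw\to0$, while $M^r\sigma_J\to0$ for each fixed $r$.

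\emph{Narrowing.} Starting from $\omega_0=0$, we construct inputs and points $\omega_i$ such that, for $1\le i\le J$,
\begin{equation}\label{eq:ind}
\begin{gathered}
|u_{i-1}-u^*|\le M^2\sigma_i,\qquad \sup_{|\omega|\le1}|D_\omega\psi_i|\le2\sigma_i,\\
\psi_i^\Gamma(\omega_i)=0,\qquad|\omega_i-\omega_{i-1}|\le2M^{1-3i}.
\end{gathered}
\end{equation}

Suppose that this has been done up to $i-1$. If $u_{i-1}$ were $u^*$, the distance to the base point would be at most $M^2\sigma_{i-1}$. By (i) and (iii), we would have $|\Phi_i(\omega_{i-1})|\le\sigma_i$.

Let $Y$ be the $(p-s)\times q$ matrix whose rows in $\Gamma$ form the identity and whose other rows vanish. There is an input $\bar u_{i-1}$ with $|\bar u_{i-1}-u^*|\le4M\sigma_i$ for which
\[
\Phi_i(\omega_{i-1})=(0,\sigma_iY).
\]
Indeed, on that ball the derivative in $u_{i-1}$ differs from the one in (iii) by $O(M^2\sigma_i)$, which is less than $1/(2M)$. The contraction proof of the implicit function theorem therefore applies.

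Submit this $\bar u_{i-1}$. It lies in $\cU_\rho(x_{i-1})$, since $(x_{i-1},\bar u_{i-1})$ is close to the equilibrium. The filter can thus change it by at most $\rho$, and the first bound in \eqref{eq:ind} follows. For the input actually applied, (i) and (ii) give
\[
|\psi_i^\Gamma(\omega_{i-1})|\le M\rho,\quad
\sup_{|\omega|\le1}|D_\omega\psi_i-\sigma_iY|\le3M\rho\le\frac{\sigma_i}{2}.
\]
Hence $\omega\mapsto\omega-\psi_i^\Gamma(\omega)/\sigma_i$ is a contraction of the ball of radius $2M\rho/\sigma_i=2M^{1-3i}$ about $\omega_{i-1}$. This ball lies in the unit ball, because the radii sum to at most $4M^{-2}$. The fixed point $\omega_i$ completes \eqref{eq:ind}.

At time $i$, let the sensors in $H$ report $c_H(z_i(\omega_i))$, and let the others report the outputs of $x_i$. Since $\psi_i^\Gamma(\omega_i)=0$, this is still an attack on $H\setminus\Gamma$ in run $x$.

\emph{Choice of the fake run.} Select $z=z(\omega_J)$. For $1\le i\le J$, \eqref{eq:ind} gives
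\begin{align*}
|c_H(z_i)-y_i^H|&\le2d\sigma_i|\omega_J-\omega_i|\\
&\le8d\sigma_iM^{-2-3i}=8d\rho M^{-2}\le\bw .
\end{align*}
So $z$ explains all the data with an attack on $[p]\setminus H$. Furthermore, (i) gives
\[
|(z_J-x_J)/d-\lambda^J\theta|\le M\big(|\omega_J|+M^2\sigma_J\big)=o(1).
\]
Thus $z_J-x_J=\kappa\rho(\theta+o(1))$, and both runs stay within $o(1)$ of $x^*$. This contradicts Lemma~\ref{lem:test}. We conclude that $\Pi(\bw)\ge\sqrt{\bw}\,\lambda^{J/4}$.

\emph{(c)} Split the sensors into two sets of size at most $s$. Let one set report on $x$ and the other on $z$. Take $z_0=x_0$ and $z_1=x_1+d_1\theta$ with $0<d_1\le\bw$, and apply no later disturbance.

Since $\lambda$ is simple and dominant, there are arbitrarily narrow cones about $\theta$ that all matrices near $A$ map into themselves. On such a cone, those matrices multiply the $\theta$-coordinate by a factor between $(1+\lambda)/2$ and $2\lambda$. At each step, $z_k-x_k$ is multiplied by an averaged Jacobian within $O(\rho+|z_k-x_k|)$ of $A$. So, for a small constant $\rho$, the difference stays in the cone until its $\theta$-coordinate enters $[\kappa\rho,2\lambda\kappa\rho]$. For small $d_1$ this happens after time $k_0$, contradicting Lemma~\ref{lem:test}.
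\end{proof}

These obstructions cannot be removed by perturbing the model.

\begin{theorem}\label{th:lower}
Let $n,m\ge1$. In each case below, there are a compact safe set and a nonempty open subset of $\cS$ on which Assumption~\ref{as:cbf} holds and the stated bound is valid for all sufficiently small $\bw>0$.
\begin{enumerate}
\item[(a)] If $2s<p\le2s+m$ and $n>p-2s$, then $\Pi(\bw)\ge b\sqrt{\bw}$.
\item[(b)] If $p>2s$, $m\ge(p-2s)(p-s+1)$, and $n>2p-3s$, then $\Pi(\bw)\ge\sqrt{\bw}\,e^{b\sqrt{\log(1/\bw)}}$.
\item[(c)] If $p\le2s$, then $\Pi(\bw)\ge b$.
\end{enumerate}
Here $\gamma(t)=t$ and $\beta=0$, so \eqref{eq:safe} requires only that $x_{k+1}\in\cC$.
\end{theorem}

\begin{proof}
Take $j=q$ in (b), and $j=0$ otherwise. Write $x=(\xi,\eta)$ with $\xi=(\xi_0,\dots,\xi_j)$ and $\eta\in\R^{n-j-1}$. Consider
\begin{equation}\label{eq:ex}
\xi^+=\Lambda\xi+(u^1,\dots,u^{j+1}),\qquad\eta^+=\tfrac12\eta+P(u)\xi ,
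\end{equation}
where $\Lambda$ is diagonal with distinct entries $\lambda_0,\dots,\lambda_j\in[2,3]$.

Certain \emph{marked} entries of $P(u)$ are distinct coordinates of $u$, and the others are zero. In (a) we mark $P_{i0}$ for $i\in\Gamma$. In (b) we also mark $P_{i\nu}$ for $i\in H$ and $1\le\nu\le q$. In (c) we mark none. The hypotheses provide enough inputs and states. Let $c_i=\eta_i$ for each row $i$ with a marked entry, and choose the other sensors arbitrarily. Each $F(\cdot,u)$ is an invertible affine map, so the system lies in $\cS$.

Let $h=\min\{\frac14-|\xi|,\ n-|\eta|\}$, so that $g=h\circ F$. On $\cC$, the input $(-\Lambda\xi,0)$ gives $g\ge\frac14$. This verifies Assumption~\ref{as:cbf}, also for nearby systems.

The equilibrium $(0,0)$ is testable along the first coordinate vector, with $u^\circ=(\frac14,0,\dots,0)$. In (b), let $\Theta$ consist of the next $q$ coordinate vectors. The map \eqref{eq:subm} then lists the marked entries, so its derivative is surjective. In (c), $\lambda_0$ is simple and dominant. These properties persist when the system, the equilibrium, and the eigenvectors change slightly.

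It remains to preserve the equations $Dc_\Gamma\theta=0$ and, in (b), $Dc_H\Theta=0$. Since $1$ is not an eigenvalue of $A$, the nearby equilibria are parametrized by $u$. For \eqref{eq:ex}, the eigenvector for $\lambda_\nu$ at such an equilibrium is
\[
\big(\mathbf e_\nu,\ P(u)\mathbf e_\nu/(\lambda_\nu-\tfrac12)\big),
\]
where $\mathbf e_\nu$ is the $\nu$th coordinate vector. The left-hand sides of the equations are therefore nonzero multiples of the marked entries. As a function of $u$, they have a zero with surjective derivative.

The eigenvalues $\lambda_\nu$ are simple, so a small $C^2$ perturbation of $(F,c)$ changes this function only slightly in $C^1$. The zero persists, and Proposition~\ref{prop:lower} applies to every system near \eqref{eq:ex}.
\end{proof}

\begin{remark}
When $p>2s$, the open sets of Theorem~\ref{th:lower} meet the open dense set of Theorem~\ref{th:generic}. In case (a) with $p>s+m$, the price on the intersection is $\Theta(\sqrt{\bw})$. In case (b) it is $\sqrt{\bw}\exp(\Theta(\sqrt{\log(1/\bw)}))$. By Theorem~\ref{th:filter}(a), no system in the open set of case (a) is $2s$-sparse observable in the sense of Definition~\ref{def:obs}.
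\end{remark}

\section{A Unicycle Example}

Theorem~\ref{th:filter} can be applied to a given model without genericity. Consider the Euler model of a unicycle with sampling time $T$, position $\xi\in\R^2$, and heading $\varphi$:
\[
\xi^+=\xi+Tu^1\mathbf t(\varphi),\qquad\varphi^+=\varphi+Tu^2,
\]
where $\mathbf t(\varphi)=(\cos\varphi,\sin\varphi)$. Suppose that the headings in $\cK$ lie in an interval shorter than $2\pi$. Let $s\ge1$. The vehicle has $s+1$ heading sensors, and $2s+2$ sensors that measure $\xi$ along pairwise nonparallel directions.

Removing $s$ sensors leaves a heading sensor and at least two position sensors, so the model is $s$-sparse observable. Removing $2s$ sensors can eliminate all the heading sensors. A stationary vehicle then reveals nothing about its heading, so the model is not $2s$-sparse observable.

However, two position sensors always remain. Up to an invertible matrix, they give
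\[
G_0(u)=\xi-\xi'+Tu^1\big(\mathbf t(\varphi)-\mathbf t(\varphi')\big).
\]
The derivative in $u^1$ bounds $|\varphi-\varphi'|$, and the value then bounds $|\xi-\xi'|$. Hence the model is $2s$-sparse probe observable with $l=1$. Under Assumption~\ref{as:cbf} and for small noise, Theorem~\ref{th:filter}(b) gives a filter of price $O(\sqrt{\bw})$. It is feasible at every step after a safe two-step start-up, and it probes at no more than $s$ sampling instants in total.

\section{Conclusion}

For generic smooth invertible models with a strictly feasible CBF on a compact safe set, $2s+1$ sensors give a secure safety filter that remains feasible after start-up when the noise is small. The best exponent of the noise level that can be guaranteed for its price is $1/2$ when $2s<p\le2s+m$, and the price is at most linear with more sensors.

Three limitations remain. For $p-s\le m<(p-2s)(p-s+1)$, our upper and lower bounds differ by the factor $\exp(O(\sqrt{\log(1/\bw)}))$. Genericity is proved among discrete-time models, and not among the vector fields from which they may be sampled. Finally, the filters involve nonconvex searches, and we make no claim about their computational cost.

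\end{document}
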